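# The Limits of Imputation-Based Estimation of Group Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to estimate a group average treatment effect (GATE) is to impute the missing potential outcomes once and then smooth the imputed contrasts over a subgroup variable. We determine the best worst-case rate of this strategy over all imputation rules. The worst case includes every function of the $p$ covariates that has a regular density and a twice differentiable GATE, and the smoother is local constant with a bandwidth fixed in advance. We assume outcomes in $[0,1]$, propensity scores in $[\eta,1-\eta]$, a positive $\alpha$-Hölder covariate density, an $\alpha$-Hölder propensity score, and $\beta$-Hölder outcome regressions, where $0<\beta\le\alpha\le1$.

The answer depends on the distance $B$ by which imputed values may leave $[0,1]$. Matching, inverse probability weighting and augmented weighting are successively optimal, the last two up to logarithms, with sharp thresholds at $B=1/(2\eta)-1$ and $B=1/\eta-1$. In the Lipschitz case, no bias correction of matching by $[0,1]$-valued regression estimates improves its worst-case rate. For unrestricted imputations, the optimal error with $N$ units is $N^{-2/5}+N^{-(4\alpha+2\beta)/(2p+5\alpha)}$ up to logarithms. When $p>5(\alpha+\beta)/2$, an estimator that uses the subgroup variable from the start is polynomially faster.

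**Keywords:** Causal Inference, Extrapolation, Matching, Minimax Lower Bound, Pseudo-Outcome

## 1. Introduction

Treatment effects vary across individuals, and investigators usually summarize this variation along one variable at a time. Let $Y^0,Y^1$ be potential outcomes, $X$ a vector of $p$ confounders, and $Z=g(X)$ a scalar subgroup variable. The group average treatment effect (GATE) is $\tau_g(z)=\mathbb E(Y^1-Y^0\mid Z=z)$.

Most GATE estimators first attach a pseudo individual effect to each unit and then regress these values on $Z$. Examples are inverse probability weighting (IPW; Abrevaya et al., 2015), outcome regression, and augmented IPW (AIPW; Lee et al., 2017; Kennedy, 2023). The first step does not use $g$, so one completed data set serves every later subgroup analysis.

Wu et al. (2025) proposed two further estimators of this form, allowing $Z$ to be any given function of $X$. The first imputes by nearest-neighbor matching and has error $O_{\mathbb P}(N^{-1/p}+N^{-2/5})$ under Lipschitz conditions. The second adds a regression correction to reduce the term $N^{-1/p}$. They also compare six estimators on double robustness, robustness to extreme propensity scores, and freedom from extrapolation. None has all three properties. This raises two questions. How much can a better imputation gain, and must it extrapolate to gain anything?

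In this article we answer both questions for the worst-case risk over subgroup variables, with bounded outcomes, strict overlap and a local constant smoother. We measure extrapolation by the distance $B$ that an imputed value may lie outside the outcome range. Table 1 summarizes the results.

**Table 1.** Exponents $e$ for which the optimal error is $N^{-2/5}+N^{-e}$, up to logarithms, under Assumptions 1 and 2. Here $B_1=1/(2\eta)-1$ and $B_2=1/\eta-1$. The last row is only an upper bound on the error, for $p>5(\alpha+\beta)/2$.

| Extrapolation allowed | Exponent $e$ | Attained by | $\alpha=\beta=1$, $p=10$ |
|---|---|---|---|
| $0\le B<B_1$ | $\beta/p$ | matching | 0.100 |
| $B_1<B<B_2$ | $\alpha/p$ | centered IPW | 0.100 |
| $B_2<B<\infty$ | $(\alpha+\beta)/p$ | AIPW | 0.200 |
| $B=\infty$ | $\frac{4\alpha+2\beta}{2p+5\alpha}$ | AIPW with finer weights | 0.240 |
| any estimator, $g$ known | $\min\{\frac{4(\alpha+\beta)}{2p+5(\alpha+\beta)},\frac{2\alpha+\beta}{p}\}$ | second-order correction | 0.267 |

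The lower bounds cover arbitrary nonlinear and randomized imputations. They hold even if the covariates are known to be uniform.

Section 2 gives the setup and discusses earlier bounds. Section 3 presents the estimators and the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2. Background

### 2.1 Setup

We observe $N$ independent copies of $(X,A,Y)$, where $X\in[0,1]^p$ has density $f$, $A\in\{0,1\}$ and $Y=Y^A$. Write $\pi(x)=\mathbb P(A=1\mid X=x)$, $\mu_a(x)=\mathbb E(Y\mid X=x,A=a)$ and $\tau(x)=\mu_1(x)-\mu_0(x)$. Fix $0<\beta\le\alpha\le1$, $0<\eta<1/2$ and $L>0$, and put $\sigma=\alpha+\beta$. We estimate the GATE at $z=0$.

**Assumption 1** (the class $\mathcal P$ of distributions).

1. $A\perp(Y^0,Y^1)\mid X$, and $Y^0,Y^1\in[0,1]$.
2. $\eta\le\pi\le1-\eta$ and $1/2\le f\le2$.
3. $f,\pi$ are $\alpha$-Hölder and $\mu_0,\mu_1$ are $\beta$-Hölder, with constant $L$.

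**Assumption 2** (the class $\mathcal G(P)$ of subgroup variables). The function $g$ is Borel. On $[-1,1]$, the variable $Z=g(X)$ has an $L$-Lipschitz density with values in $[1/4,1]$, and $\tau_g$ is twice differentiable with $|\tau_g''|\le L$.

The smoothness conditions of Wu et al. (2025) correspond to $\alpha=\beta=1$.

An *imputation rule* maps the sample, and possibly independent random numbers, to values $\hat Y_1,\dots,\hat Y_N$ that stand in for the missing outcomes $Y_i^{1-A_i}$. It does not use $g$. The rule has *budget* $B\in[0,\infty]$ if every $\hat Y_i$ lies in $[-B,1+B]$. The imputed contrasts and the estimator are

$$D_i=(2A_i-1)(Y_i-\hat Y_i),\qquad \hat\tau_g=\sum_iW_iD_i,\qquad W_i=\frac{K_i}{\sum_jK_j},\quad K_i=K(Z_i/h).$$

We set $W_i=1/N$ if all $K_j$ vanish. The kernel $K$ is a bounded symmetric density, positive on $(-1,1)$ and zero elsewhere. The bandwidth $h\in[2/N,1/2]$ is nonrandom and does not depend on $g$.

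Matching has budget $0$. Any pseudo-outcomes $D_i$ computed without $g$ arise from a rule with budget $\infty$. The *risk* of a rule and a bandwidth is

$$R=\sup_{P\in\mathcal P}\ \sup_{g\in\mathcal G(P)}\big[\mathbb E\{\hat\tau_g-\tau_g(0)\}^2\big]^{1/2}.$$

Let $R_N(B)$ be its infimum over bandwidths and rules with budget $B$.

All statements are for sufficiently large $N$. Constants $c,C>0$ depend only on the fixed parameters. The symbols $\lesssim$ and $\asymp$ hide such constants, and a subscript $\log$ also hides a fixed power of $\log N$.

### 2.2 A closer look at previous bounds

#### 2.2.1 Bounds for all estimators of a specified effect

Minimax rates under smoothness conditions have been obtained for average effects (Robins et al., 2008, 2009) and for conditional effects (Gao and Han, 2020; Kennedy et al., 2024; Hou and Li, 2026). Armstrong and Kolesár (2021) show that, conditionally on the design, matching with one neighbor is optimal when the Lipschitz constant is large. Balakrishnan et al. (2023) prove that first-order estimators are optimal in models without smoothness.

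In these works the estimator knows its target, so the bounds do not measure the cost of imputing first. Kern et al. (2024) do fit before the target population is known, and give upper bounds through multiaccuracy.

#### 2.2.2 Bounds for particular two-step estimators

The analysis of matching by Wu et al. (2025) builds on Abadie and Imbens (2006, 2011) and Lin et al. (2023). Newey and Robins (2018) showed that undersmoothed nuisance estimates from separate folds have biases that multiply. Our upper bounds use this idea.

The work closest to our unrestricted rate is that of McGrath and Mukherjee (2022). For wavelet estimators of the expected conditional covariance with resolutions $k_1,k_2$, they find a variance term $k_1k_2/N^3$. It makes one plug-in estimator suboptimal, while a well-tuned first-order estimator remains minimax. Kennedy (2023) has an upper bound of a form similar to ours for a local polynomial R-learner with known covariate density. We show that when the subgroup is chosen afterwards, this obstruction applies to every pseudo-outcome.

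### 2.3 Caveat: the class of subgroups is rich

Assumption 2 restricts the law of $Z$ and the GATE curve, but not the regularity of $g$. Our lower bounds use irregular functions $g$ that may depend on $N$, on $P$ and on the rule. They describe what a completed data set can guarantee for every subgroup variable. They do not apply to a single coordinate of $X$ named in advance.

## 3. Main results

### 3.1 Imputation with a fixed budget

#### 3.1.1 Method

The *matching rule* averages the outcomes of the $M$ nearest units in the opposite arm, for a fixed $M$ and a fixed norm. It imputes $1/2$ if that arm has fewer than $M$ units. Two further rules are constructed as follows.

**Step 1 (Histograms).** Split the sample into eleven folds of nearly equal size. Partition $[0,1]^p$ into *coarse* dyadic cubes of side $r$, where $Nr^p\asymp\log^2N$. Partition it also into *fine* dyadic cubes of side $\rho\le r$, where $\Lambda=(r/\rho)^p\le N$.

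Fix an arm $a$, which we suppress in the notation. Put $q(x)=f(x)\mathbb P(A=a\mid X=x)$ and $m=q\mu_a$. For $t\in\{r,\rho\}$, let $Q_t(x)$ be the cube of side $t$ containing $x$. From a fold of size $n$, compute

$$(\hat f_t,\hat q_t,\hat m_t)(x)=\frac1{nt^p}\sum_{j:\,X_j\in Q_t(x)}\big(1,\ \mathbb I\{A_j=a\},\ \mathbb I\{A_j=a\}Y_j\big),\qquad \hat G=\frac{(n+1)r^p}{1+nr^p\hat q_r}.$$

**Step 2 (Nuisance estimates).** Estimate $\mu_a$ and the inverse propensity $f/q$ by

$$\hat\mu=\hat m_r\hat G,\qquad \hat\Gamma=\hat f_r\hat G+\hat f_\rho\hat G-\hat f_r\hat q_\rho\hat G\hat G .$$

For unit $i$, the ten factors written here are computed on the ten folds not containing $i$, with one fold for each factor.

**Step 3 (Imputation).** Put

$$\tilde D_i^a=\hat\mu(X_i)+\mathbb I\{A_i=a\}\hat\Gamma(X_i)\{Y_i-\hat\mu(X_i)\},\qquad \tilde D_i=\tilde D_i^1-\tilde D_i^0 .$$

The *AIPW rule* imputes $Y_i-(2A_i-1)\tilde D_i$, clipped to $[-B,1+B]$. The *centered IPW rule* does the same with $\hat\mu\equiv1/2$.

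#### 3.1.2 Theoretical analysis

We first translate the risk into two properties of a single imputed contrast. Choose a unit uniformly at random, relabel it as unit 1, and call its contrast $D$. Define

$$d(x)=\mathbb E(D\mid X_1=x),\qquad b(x)=d(x)-\tau(x).$$

**Proposition 1** (Reduction). If a rule and a bandwidth have risk $R<\infty$, then

(a) $R\ge c\{h^2+(Nh)^{-1/2}\}$;

(b) $\mathbb E|b(X)|\le CR$ and $\mathbb ED^2\le CNhR^2$ for every $P\in\mathcal P$.

Thus biases at different covariate values cannot be allowed to cancel, because some subgroup will separate them.

**Theorem 1** (Sharp thresholds). Let $B_1=1/(2\eta)-1$ and $B_2=1/\eta-1$, and fix $B<\infty$. Under Assumptions 1 and 2:

(a) If $B<B_1$, or if $\alpha=\beta$ and $B<B_2$, then $R_N(B)\asymp N^{-2/5}+N^{-\beta/p}$. The matching rule attains this rate.

(b) If $B_1<B<B_2$, then $R_N(B)\asymp_{\log}N^{-2/5}+N^{-\alpha/p}$. The centered IPW rule with $\Lambda=1$ attains this rate.

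(c) If $B>B_2$, then $R_N(B)\asymp_{\log}N^{-2/5}+N^{-(\alpha+\beta)/p}$. The AIPW rule with $\Lambda=1$ attains this rate.

The threshold $B_2$ is exactly the budget that AIPW with the true nuisance functions needs over $\mathcal P$. Whenever the doubly robust rate in (c) is faster than that in (b), attaining it requires imputed values of the order of the largest inverse propensity score. In this sense, the three properties compared by Wu et al. (2025) are in conflict.

**Corollary 1** (Bias-corrected matching). Let $\alpha=\beta=1$. Consider a rule that imputes the average of $Y_j+\hat\mu_a(X_i)-\hat\mu_a(X_j)$ over the matches $j$ of unit $i$, where $a=1-A_i$. For any number of matches, any metric and any $[0,1]$-valued estimates $\hat\mu_a$, all chosen without $g$, the risk is at least $c(N^{-2/5}+N^{-1/p})$.

Indeed, such a rule has budget $1<B_2$.

Theorem 2(a) of Wu et al. (2025) bounds the error of this estimator by
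$$N^{-1/(2+p)}\sum_a\|\hat\mu_a-\mu_a\|_\infty+h^2+(Nh)^{-1/2}$$
in probability. With the usual sup-norm rate $(\log N/N)^{1/(2+p)}$ and $h=N^{-1/5}$, this is $o(N^{-1/p})$ for $p\ge3$. Corollary 1 shows that this rate cannot hold in mean square uniformly over our classes. Their statement concerns a fixed pair $(P,g)$, which the corollary does not address.

### 3.2 Imputation with a growing or unlimited budget

A larger budget permits noisier imputations with smaller bias. The next result limits this exchange.

**Proposition 2** (Bias–variance trade-off). Let $1\le\Lambda\le N^2$. Suppose that $|D|\le\Lambda$, or that $\mathbb ED^2\le\Lambda$ for all $P\in\mathcal P$. Then

$$\sup_{P\in\mathcal P}\mathbb E|b(X)|\gtrsim_{\log}N^{-(\alpha+\beta)/p}\Lambda^{-\alpha/p}.$$

**Theorem 2** (The full trade-off). Fix $B_0>B_2$. Under Assumptions 1 and 2, uniformly over $B\in[B_0,\infty]$,

$$R_N(B)\asymp_{\log}N^{-2/5}+N^{-(\alpha+\beta)/p}B^{-\alpha/p}+N^{-(4\alpha+2\beta)/(2p+5\alpha)}.$$

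The AIPW rule attains this rate for suitable $\Lambda$ and $h$.

Proposition 2 is a bias–variance lower bound in the sense of Derumigny and Schmidt-Hieber (2023). Its proof uses a second-order information inequality, in the manner of Bhattacharyya (1946).

The difficulty is that the unit's own observation lies exactly at $x$, so one nearby unit already carries second-order information about $\tau(x)$. We cancel almost all of this information by combining perturbations at many pairs of scales. The signs are those of Smolyak's (1963) sparse-grid formula. The remaining information comes from rare events: one extremely close neighbor, or two neighbors whose distances to $x$ have a very small product.

### 3.3 Estimation with a known subgroup variable

#### 3.3.1 Method

To see that the last term in Theorem 2 is a cost of imputing first, we add a second-order correction in the spirit of Robins et al. (2008). For arm $a$, put $\hat E=\hat m_\rho\hat G-\hat q_\rho\hat m_r\hat G\hat G$ and

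$$U_a=\sum_iK_i\big[(1-\mathbb I\{A_i=a\}\hat f_r\hat G)\hat E\big](X_i)-N\int K\{g(x)/h\}\big[(\hat f_\rho-\hat f_r\hat G\hat q_\rho)\hat E\big](x)\,dx .$$

Within each bracket, all factors use different folds. In the first bracket they also avoid the fold of unit $i$. Let $\check\tau_g$ be $(\sum_iK_i\tilde D_i+U_1-U_0)/\sum_iK_i$, clipped to $[-1,1]$, or zero if the denominator vanishes. The integral uses $g$ away from the sample points.

#### 3.3.2 Theoretical analysis

**Theorem 3** (Separation). Let $p>5\sigma/2$. For suitable $\Lambda$ and $h$,

$$\sup_{P\in\mathcal P}\sup_{g\in\mathcal G(P)}\big[\mathbb E\{\check\tau_g-\tau_g(0)\}^2\big]^{1/2}\lesssim_{\log}N^{-4\sigma/(2p+5\sigma)}+N^{-(2\alpha+\beta)/p}.$$

This is smaller than $R_N(\infty)$ by a positive power of $N$.

## 4. Conclusion

In the Lipschitz case, with the worst case taken over subgroup variables, the matching term $N^{-1/p}$ cannot be improved by any rule with budget below $1/\eta-1$. Up to logarithms, a larger fixed budget gives $N^{-2/p}$ and an unlimited budget gives $N^{-6/(2p+5)}$. For $p\ge6$, faster estimation is possible, but not by smoothing a data set that was completed without the subgroup variable.

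We have not determined the exact logarithmic factors, or in general the rates at the two thresholds. The cases $\alpha<\beta$ and $\alpha>1$, data-driven bandwidths, and smaller classes of subgroups also remain open.

---

# Supplementary Material

A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly in $P$ and $g$.

## S1. Proofs in Section 3.1

### S1.1 Proof of Proposition 1

**Step 1: randomized subgroups.** Fix $P$ and put $\bar\tau=\mathbb E\tau(X)$. Let $\omega$ be a function of $x$ with at most two values, $|\omega|\le1$ and $\mathbb E\omega(X)=0$. Let $\psi\in C^2[-1,1]$ satisfy $\int\psi=0$, $|\psi|\le1/2$ and $|\psi''|\le L$.

Given the data and the imputations, draw the $Z_i$ independently with densities $\{1+\omega(X_i)\psi(z)\}/2$ on $[-1,1]$. Each $Z_i$ is uniform, and

$$\theta(z):=\mathbb E\{\tau(X_i)\mid Z_i=z\}=\bar\tau+\psi(z)\,\mathbb E(\omega\tau).$$

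We claim that the estimator $\hat\tau$ computed with these $Z_i$ satisfies

$$\mathbb E\{\hat\tau-\theta(0)\}^2\le R^2.\tag{S1}$$

We remove the randomization as in Dvoretzky et al. (1951). Form cells $Q$ by intersecting dyadic cubes of side $2^{-k}$ with the level sets of $\omega$, and ignore null cells. Lyapunov's theorem states that an atomless finite-dimensional vector measure has convex range. Hence any set can be split into two parts with equal probability and equal integral of $\tau$.

Halve $Q$ repeatedly in this way, and let the binary digits of $\zeta_Q(x)$ record the parts containing $x$. Given $X\in Q$, the variable $\zeta_Q$ is uniform on $[0,1]$, and the conditional mean of $\tau(X)$ does not depend on it.

Let $F_Q$ be the distribution function with density $(1+\omega|_Q\,\psi)/2$. For shifts $t=(t_Q)$, define

$$g_t(x)=F_Q^{-1}\big(\{\zeta_Q(x)+t_Q\}\bmod1\big),\qquad x\in Q.$$

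For every $t$, the variable $g_t(X)$ is uniform on $[-1,1]$ and $\tau_{g_t}=\theta$. Thus $g_t\in\mathcal G(P)$.

Now draw the $t_Q$ independently and uniformly. On the event $\mathcal A_k$ that the $X_i$ occupy different cells, the variables $g_t(X_i)$ have the same conditional law as the randomized $Z_i$. Therefore $\mathbb E[\{\hat\tau-\theta(0)\}^2\mathbb I_{\mathcal A_k}]\le R^2$. Monotone convergence as $k\to\infty$ gives (S1).

**Step 2: the second moment.** Take $\psi=0$. The weights are then exchangeable, sum to one, and are independent of the contrasts. With $\bar D=N^{-1}\sum_iD_i$,

$$\mathbb E(\hat\tau-\bar\tau)^2=\mathbb E(\bar D-\bar\tau)^2+\frac1{N-1}\,\mathbb E\sum_i(W_i-1/N)^2\ \mathbb E\sum_i(D_i-\bar D)^2 .$$

The number $n_h$ of positive $K_i$ is $\mathrm{Bin}(N,h)$. It lies in $[1,3Nh/2]$ with probability at least $1/3-e^{-2}$. On that event,

$$\sum_i(W_i-1/N)^2\ge\frac1{n_h}-\frac1N\ge\frac1{6Nh}.$$

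Consequently

$$\mathbb E(D-\bar\tau)^2\le CNhR^2.\tag{S2}$$

**Step 3: the bias.** For general $\omega$ and $\psi$, we have

$$\{\hat\tau-\theta(0)\}\sum_iK_i=\sum_iK_i\{D_i-\theta(0)\}.$$

Also $\mathbb E(\sum_iK_i)^2\le C(Nh)^2$, and $\mathbb E(K_i\mid X_i)=(h/2)\{1+\kappa\omega(X_i)\}$ with $\kappa=\int K(t)\psi(ht)\,dt$. Taking expectations and applying Cauchy–Schwarz with (S1) gives

$$\big|\mathbb Eb+\kappa\,\mathbb E(\omega b)+\{\kappa-\psi(0)\}\mathbb E(\omega\tau)\big|\le CR.\tag{S3}$$

The choice $\psi=0$ gives $|\mathbb Eb|\le CR$. Next let $\psi$ equal a small constant $c_0>0$ on $[-1/2,1/2]$, and take $\omega=\mathbb I\{b>0\}-\mathbb P(b>0)$. Then $\kappa=\psi(0)=c_0$, so (S3) gives $\mathbb Eb_+\le CR$. Hence $\mathbb E|b|\le CR$.

**Step 4: conclusion.** Fix one $P\in\mathcal P$ with nonconstant $\tau$. Take $\omega=\mathbb I\{\tau>\bar\tau\}-\mathbb P(\tau>\bar\tau)$ and $\psi(z)=c_0(z^2-1/3)$. Then $\kappa-\psi(0)\asymp h^2$ and $\mathbb E(\omega\tau)>0$, so (S3) gives $h^2\le CR$.

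For the same $P$, Jensen's inequality and (S2) give

$$0<c\le\mathbb E|\tau-\bar\tau|\le\mathbb E|b|+\mathbb E|d-\bar\tau|\le C\sqrt{Nh}\,R.$$

This proves (a). For every $P$, it follows that $\mathbb ED^2\le2+CNhR^2\le C'NhR^2$, which completes (b). ∎

### S1.2 Lower bounds in Theorem 1(a) and (b)

Proposition 1(a) gives $R\ge cN^{-2/5}$. For the other terms we use the following submodel, which also serves in Section S2.

Fix $\pi_*\in(\eta,1/2)$ and $\mu_*\in(0,1)$. Let $\lambda_*$ be the law of independent variables $A\sim\mathrm{Ber}(\pi_*)$ and $Y\sim\mathrm{Ber}(\mu_*)$. Let $e_{ay}$ be the point mass at $(a,y)$. Take $X$ uniform. Given $X=x$, let $(A,Y)$ have law

$$\lambda_{u,v}=(1-u)\lambda_*+u\,e_{11}+v(e_{11}-e_{10}),\qquad u=u(x),\quad v=v(x).$$

Direct calculation gives

$$\pi=\pi_*+(1-\pi_*)u,\qquad\mu_0=\mu_*,\qquad\tau=\frac{(1-\mu_*)u+v}{\pi_*+(1-\pi_*)u}.\tag{S4}$$

Generate Bernoulli potential outcomes independently of $A$ given $X$. This law belongs to $\mathcal P$ whenever the $\alpha$-Hölder norm of $u$ and the $\beta$-Hölder norm of $v$ are below a small constant. All four probabilities of $\lambda_{u,v}$ are then bounded away from zero.

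Partition $[0,1]^p$ into cubes $Q$ of side $t\asymp N^{-1/p}$ with $Nt^p\le\varepsilon$, where $\varepsilon>0$ is a small constant. Let $\phi_Q$ be $C/t$-Lipschitz, take values in $[0,1]$, vanish outside $Q$, and equal one on the concentric cube of side $t/2$.

For $\xi_Q\in\{0,1\}$, put $w=\delta\sum_Q\xi_Q\phi_Q$. Its $s$-Hölder norm is at most $C\delta t^{-s}$ for $0<s\le1$. Below, one of $u,v$ equals $w$ and the other is zero.

Fix $x$ in the central part of $Q$, and fix all coefficients except $\xi_Q$. Write $d_0,d_1,b_0,b_1$ for the values at $x$ when $\xi_Q=0,1$. Then $b_0=d_0$. We pass from $d_0$ to $d_1$ in two stages: first change the law of $(A_1,Y_1)$, then change the law of the other units. The second change has total variation at most $N\delta t^p\le\varepsilon\delta$. Since $|D|\le1+B$, it moves the mean by at most $2(1+B)\varepsilon\delta$.

*Suppose $B<B_1$, that is, $2(1+B)<1/\eta$.* Take $v=w$ and $\delta=ct^\beta$. The first change moves the mean by at most $2(1+B)\delta$. By (S4),

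$$b_0-b_1\ge\delta\{1/\pi_*-2(1+B)(1+\varepsilon)\}.$$

*Suppose $B<B_2$, that is, $1+B<1/\eta$.* Take $u=w$ and $\delta=ct^\alpha$. After the first change, the mean is at most $(1-\delta)d_0+\delta(1+B)$. By (S4),

$$(1-\delta)b_0-b_1\ge\delta\Big\{\frac{1-\mu_*}{\pi_*+\delta}-(1+B)(1+2\varepsilon)\Big\}.$$

In each case, choose $\pi_*$ close to $\eta$ and $\mu_*,\varepsilon$ small. Then $|b_0|+|b_1|\ge c\delta$. Averaging over uniform $\xi$ and integrating over the central cubes gives $\sup_P\mathbb E|b|\ge c\delta$. Proposition 1(b) yields $R\ge cN^{-\beta/p}$ in the first case and $R\ge cN^{-\alpha/p}$ in the second. ∎

### S1.3 Upper bounds in Theorem 1

Throughout, $N^{-1/5}\le h\le1/2$. Assumption 2 and the symmetry of $K$ give

$$\mathbb EK_1\asymp h,\qquad\big|\mathbb E[K_1\{\tau(X_1)-\tau_g(0)\}]\big|\le Ch^3.\tag{S5}$$

By Chernoff's bound, $\sum_iK_i\ge cNh$ outside an event of negligible probability. All our statistics are bounded by a power of $N$, so such events can be ignored. It therefore suffices to bound $(\mathbb ES^2)^{1/2}/(Nh)$, where $S=\sum_iK_i\{D_i-\tau_g(0)\}$.

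**Matching.** Let $\Delta_i$ be the distance from $X_i$ to its $M$th match, or the diameter of the cube if there is none. Condition on the covariates and treatments of unit $i$ and of any one other unit. A binomial tail bound then gives

$$\mathbb P(\Delta_i\ge t\mid\cdot)\le Ce^{-cNt^p}.\tag{S6}$$

Outside an event of negligible probability, both arms have at least $M$ units. Then $S=S_1+S_2+S_3$, with the three terms bounded as follows.

The first term is $S_1=\sum_iK_i\{\tau(X_i)-\tau_g(0)\}$. By (S5), $\mathbb ES_1^2\lesssim Nh+N^2h^6$.

The second is the matching discrepancy in $\mu_0,\mu_1$, so $|S_2|\le C\sum_iK_i\Delta_i^\beta$. By (S6) and Cauchy–Schwarz, $\mathbb ES_2^2\lesssim(Nh)^2N^{-2\beta/p}$.

The third collects the outcome errors. Given all covariates and treatments, its $i$th and $j$th summands are centered, and they are uncorrelated unless $\|X_i-X_j\|\le\Delta_i+\Delta_j$. Thus (S6) gives

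$$\mathbb ES_3^2\lesssim Nh+N^2\,\mathbb E\big[K_1e^{-cN\|X_1-X_2\|^p}\big]\lesssim Nh.$$

Taking $h=N^{-1/5}$ proves the upper bound in (a).

**Bias of the weighting rules.** Write $f_t,q_t,m_t$ for averages over $Q_t(x)$. These are the means of the histograms. If $V\sim\mathrm{Bin}(n,s)$, then

$$\mathbb E\frac1{1+V}=\frac{1-(1-s)^{n+1}}{(n+1)s},\qquad\mathbb E\frac1{(1+V)^2}\le\frac2{(n+1)^2s^2}.$$

Hence $\mathbb E\hat G^2\le C$, and $\mathbb E\hat G=1/q_r$ up to a negligible error. We omit such errors below.

Put $\gamma=f_r/q_r$. By independence of the folds, $\hat\Gamma$ has mean $\Gamma=\gamma+(f_\rho-\gamma q_\rho)/q_r$. The mean of $\hat\mu$ is $\bar\mu=m_r/q_r=\mu_a+O(r^\beta)$ for AIPW, and $\bar\mu=1/2$ for centered IPW. Independence also gives

$$f(x)\{\mathbb E(\tilde D_i^a\mid X_i=x)-\mu_a(x)\}=(f-q\Gamma)(\bar\mu-\mu_a).\tag{S7}$$

Define $\Theta=(f-f_\rho)-\gamma(q-q_\rho)$, which is $O(\rho^\alpha)$. Then

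$$f-q\Gamma=\Theta+(1-q/q_r)(f_\rho-\gamma q_\rho)=\Theta+O(r^{2\alpha}).\tag{S8}$$

Since $\Lambda\le N$, we have $r^2\lesssim_{\log}\rho$. Up to logarithms, (S7) is therefore $O(\rho^\alpha r^\beta)$ for AIPW and $O(\rho^\alpha)$ for centered IPW.

**Variance of the weighting rules.** Suppose a statistic is a sum $\sum_QS_Q$ over coarse cubes, where $S_Q$ depends only on the labels and values of the $N_Q$ units in $Q$. The Efron–Stein inequality (Steele, 1986) bounds its variance by half the sum, over units, of the expected squared change when that unit is resampled. Resampling affects only the unit's old and new cubes. By symmetry between the old and new observations,

$$\operatorname{Var}\Big(\sum_QS_Q\Big)\le4\sum_Q\mathbb E\{(N_Q+\mathbb EN_Q)S_Q^2\}.\tag{S9}$$

Outside an event of negligible probability, all $N_Q\le C\log^2N$.

Coarse factors have bounded second moments, and fine factors have second moments $O(\Lambda)$. Each product in $\tilde D_i^a$ contains at most one fine factor, so $\mathbb E(\tilde D_i^2\mid X_i)\lesssim\Lambda$. Apply (S9) to $\tilde S=\sum_iK_i\{\tilde D_i-\tau_g(0)\}$ and use Cauchy–Schwarz within each cube. This gives $\operatorname{Var}\tilde S\lesssim_{\log}Nh\Lambda$.

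Provided that clipping occurs with negligible probability, we conclude that

$$R\lesssim_{\log}h^2+\sqrt{\frac\Lambda{Nh}}+\begin{cases}N^{-\sigma/p}\Lambda^{-\alpha/p}&\text{for AIPW},\\(N\Lambda)^{-\alpha/p}&\text{for centered IPW}.\end{cases}\tag{S10}$$

**Clipping.** Fix $\varepsilon>0$. By Bernstein's inequality, outside an event of negligible probability, every fold's $\hat f_r,\hat q_r,\hat m_r,\hat G$ are uniformly within $\varepsilon$ of $f,q,m,1/q$. A fine histogram is at most $\Lambda$ times the coarse histogram of the same fold. Hence all unclipped imputations have absolute value at most $C_1\Lambda$, for a constant $C_1$.

When $\Lambda=1$, we can be more precise. Up to $O(\varepsilon)$, the unclipped imputation for a treated unit is

$$\mu_0-\frac{1-\pi}\pi(Y-\mu_1)\quad\text{for AIPW},\qquad\frac12-\frac{1-\pi}\pi\Big(Y-\frac12\Big)\quad\text{for centered IPW}.$$

These values lie in $[-B_2,1+B_2]$ and $[-B_1,1+B_1]$, respectively. Control units are symmetric. For small $\varepsilon$, clipping thus has negligible probability if $B>B_2$ for AIPW, and if $B>B_1$ for centered IPW.

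Taking $\Lambda=1$ and $h=N^{-1/5}$ in (S10) gives the upper bounds in (b) and (c). The lower bound in (c) is a case of Theorem 2, proved next. ∎

## S2. Proofs in Section 3.2

### S2.1 Proof of Proposition 2

**Step 1: a multiscale family.** Use the submodel (S4), with any fixed admissible $\pi_*,\mu_*$. Let $t_0$ be the largest power of $1/2$ with $Nt_0^p\le1$, and put $t_k=2^{-k}t_0$. Let $J$ be the smallest integer with $2^{Jp}\ge\Lambda\log^3N$. Then $1\le J\le C\log N$.

For a dyadic cube $Q$ of side $t_k$, let $\phi_Q(y)=\{1-\operatorname{dist}_\infty(y,Q)/t_k\}_+$. At each scale, at most $3^p$ of these functions are nonzero at any point. For coefficients $\xi_Q,\xi'_Q\in[-1,1]$, put

$$u=\sum_{k=0}^J\delta_k\sum_{Q\text{ of side }t_k}\xi_Q\phi_Q,\qquad v=\sum_{k=0}^J\delta'_k\sum_{Q\text{ of side }t_k}\xi'_Q\phi_Q,$$

where $\delta_k=c_0t_k^\alpha/J$ and $\delta'_k=c_0t_k^\beta/J$. Each scale contributes at most $Cc_0/J$ to the relevant Hölder norm. For small $c_0$, all these laws belong to $\mathcal P$.

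Their likelihood ratios are bounded for fixed $N$, and the likelihood is polynomial in the coefficients. Hence, for almost every $x$, $d(x)$ is a polynomial in the coefficients and $b(x)$ is smooth in them.

**Step 2: a signed mixed derivative.** Fix $x$. Let $Q_k$ be the cube of side $t_k$ containing it, and write $\phi_k=\phi_{Q_k}$, so that $\phi_k(x)=1$. For $k,l\ge0$, set $\epsilon_{kl}=1$ if $k+l=J$, $\epsilon_{kl}=-1$ if $k+l=J-1$, and $\epsilon_{kl}=0$ otherwise. Define

$$\mathcal L_x=\sum_{k,l}\frac{\epsilon_{kl}}{\delta_k\delta'_l}\,\frac{\partial^2}{\partial\xi_{Q_k}\partial\xi'_{Q_l}},\qquad H(y,y')=\sum_{k,l}\epsilon_{kl}\phi_k(y)\phi_l(y').$$

The sum defining $H$ telescopes when one argument is $x$:

$$H(x,y)=H(y,x)=\phi_J(y),\qquad H(x,x)=1.\tag{S11}$$

Moreover, $\int\phi_k\le(3t_k)^p$, and $t_kt_l\le2t_0t_J$ whenever $\epsilon_{kl}\ne0$. Therefore

$$|H|\le3J,\qquad\iint|H|\le CJ(t_0t_J)^p.\tag{S12}$$

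By (S4), (S11) and the chain rule,

$$\mathcal L_x\tau(x)=-\frac{1-\pi_*}{\pi(x)^2}\le-\frac12.\tag{S13}$$

**Step 3: the mean of $D$ cannot reproduce this derivative.** Let $s_i$ and $s_i'$ be the derivatives of $\log\lambda_{u,v}(A_i,Y_i)$ in $u$ and in $v$, evaluated at $(u(X_i),v(X_i))$. These scores are bounded. Given all covariates, they are centered and independent across units.

Because $\lambda_{u,v}$ is affine in $(u,v)$, a mixed derivative of the likelihood has no term in which both derivatives fall on the same unit. Thus

$$\mathcal L_xd(x)=\mathbb E(DT\mid X_1=x),\qquad T=\sum_{i\ne j}H(X_i,X_j)s_is_j'.$$

Use (S11) for pairs containing unit 1 and (S12) for the other pairs. This gives

$$\mathbb E(|T|\mid X_1=x)\lesssim Nt_J^p+JN^2(t_0t_J)^p\lesssim J2^{-Jp}\lesssim\frac1{\Lambda\log^2N}.$$

Terms belonging to different unordered pairs are conditionally orthogonal. Hence

$$\mathbb E(T^2\mid X_1=x)\lesssim\sum_{i\ne j}\mathbb E\{H(X_i,X_j)^2\mid X_1=x\}\lesssim J^22^{-Jp}\lesssim\frac1{\Lambda\log N}.$$

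If $|D|\le\Lambda$, apply the first bound. If $\mathbb ED^2\le\Lambda$, apply the second with Cauchy–Schwarz. In both cases $\int|\mathcal L_xd(x)|\,dx\lesssim(\log N)^{-1/2}$. Together with (S13), this shows that for every choice of coefficients,

$$\int\mathcal L_xb(x)\,dx\ge\frac14.\tag{S14}$$

**Step 4: from derivatives to bias.** We integrate by parts against a prior, as in the van Trees inequality. Draw the coefficients independently with density $\nu(t)\propto\exp\{-1/(1-t^2)\}$ on $(-1,1)$. Put $\ell(t)=-\nu'(t)/\nu(t)=2t/(1-t^2)^2$. Since $\nu$ vanishes at the endpoints,

$$\mathbb E_\nu\frac{\partial^2b(x)}{\partial\xi_{Q_k}\partial\xi'_{Q_l}}=\mathbb E_\nu\{b(x)\ell(\xi_{Q_k})\ell(\xi'_{Q_l})\}.\tag{S15}$$

Let $b^*=\sup_P\mathbb E|b(X)|$. On the event that both factors $|\ell|$ are at most $\log^4N$, the right side contributes at most $b^*\log^8N$ in absolute value after integration over $x$.

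For the complement, $|\ell(t)|>\log^4N$ implies $1/(1-t^2)>(\log^2N)/\sqrt2$. Hence $\mathbb E_\nu[\ell^2\mathbb I\{|\ell|>\log^4N\}]$ is negligible. Since $\int b^2\le2\Lambda^2+2$ and $\mathbb E_\nu\ell^2<\infty$, Cauchy–Schwarz shows that the complement contributes a negligible amount.

Finally, $\beta\le\alpha$ implies $\delta_k\delta_l'\ge c_0^2J^{-2}t_0^\sigma2^{-\alpha J}$ whenever $k+l\le J$. Average (S14) over the prior and apply (S15) to its $2J+1$ terms. We obtain

$$\frac14\le CJ^3t_0^{-\sigma}2^{\alpha J}\,(b^*\log^8N+\text{negligible}).$$

Since $t_0\asymp N^{-1/p}$ and $2^{Jp}\asymp\Lambda\log^3N$, the result follows. ∎

### S2.2 Proof of Theorem 2

**Lower bound.** Consider a rule with budget $B$ and risk $R$. We may assume $R\le1$. Proposition 1 gives $R\gtrsim N^{-2/5}$ and $h\lesssim R^{1/2}$. It also gives $\mathbb ED^2\le V:=CNhR^2$ for every $P$, where $C$ can be chosen so that $1\le V\le N^2$.

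Since $|D|\le1+B$, Proposition 2 applies with $\Lambda=\min(1+B,V)$. Combining it with Proposition 1(b) gives

$$R\gtrsim_{\log}N^{-\sigma/p}\Lambda^{-\alpha/p}.$$

The inequality $\Lambda\le2B$ gives the second term of the theorem. The inequality $\Lambda\le V\lesssim NR^{5/2}$ gives

$$R^{1+5\alpha/(2p)}\gtrsim_{\log}N^{-(2\alpha+\beta)/p},$$

which is the third term.

**Upper bound.** Put $\Lambda_*=\max\{1,N^{(2p-5\sigma)/(2p+5\alpha)}\}$. Let $\Lambda$ be the largest power of $2^p$ not exceeding $\max\{1,\min(B/C_1,\Lambda_*)\}$. Then $\Lambda\asymp\min(B,\Lambda_*)$.

Either $\Lambda=1$ or $C_1\Lambda\le B$. Since $B\ge B_0>B_2$, Section S1.3 shows that clipping has negligible probability in both cases. With $h=(\Lambda/N)^{1/5}$, (S10) gives

$$R\lesssim_{\log}(\Lambda_*/N)^{2/5}+N^{-\sigma/p}\Lambda_*^{-\alpha/p}+N^{-\sigma/p}B^{-\alpha/p}.$$

Each of the first two terms is at most $N^{-2/5}+N^{-(4\alpha+2\beta)/(2p+5\alpha)}$. ∎

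## S3. Proof of Theorem 3

Clipping $\check\tau_g$ to $[-1,1]$ cannot increase its error. As in Section S1.3, it suffices to bound the mean and variance of $\tilde S+U_1-U_0$.

**Mean.** Up to negligible errors, $\hat E$ has mean

$$\bar E=\frac{m_\rho-q_\rho\bar\mu}{q_r}=\mu_a-\bar\mu+O(r^\sigma+\rho^\beta).$$

Independence of the folds gives $\mathbb EU_a=N\int K\{g(x)/h\}\Theta\bar E\,dx$. By (S8),

$$(f-q\Gamma)(\bar\mu-\mu_a)+\Theta\bar E=O(r^{2\alpha+\beta}+\rho^\sigma).$$

With (S5) and (S7), the total mean is $O\{Nh(h^2+r^{2\alpha+\beta}+\rho^\sigma)\}$.

**Variance.** Each product in the sum over $i$ in $U_a$ has one fine factor. The argument used for $\tilde S$ bounds the variance of this sum by $Nh\Lambda$, up to logarithms.

Let $F(x)$ be the bracket in the integral. It is a signed sum of four products of independent nonnegative factors, and each product has two fine factors. Values of one fine histogram on different cubes have nonpositive covariance. Hence

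$$\mathbb E|F(x)F(x')|\lesssim1+\Lambda^2\,\mathbb I\{Q_\rho(x)=Q_\rho(x')\}.$$

Since $K$ is bounded and $\int K\{g(x)/h\}\,dx\lesssim h$, summing over coarse cubes gives

$$\sum_Q\mathbb E\Big[N\int_QK\{g(x)/h\}F(x)\,dx\Big]^2\lesssim N^2h(r^p+\Lambda^2\rho^p)\lesssim_{\log}Nh\Lambda.$$

By (S9), the variance of the integral obeys the same bound. The root mean squared error is therefore, up to logarithms, at most

$$h^2+\sqrt{\Lambda/(Nh)}+(N\Lambda)^{-\sigma/p}+N^{-(2\alpha+\beta)/p}.$$

Taking $\Lambda\asymp N^{(2p-5\sigma)/(2p+5\sigma)}$ and $h=(\Lambda/N)^{1/5}$ proves the stated bound.

**Comparison.** Clearly $(2\alpha+\beta)/p>(4\alpha+2\beta)/(2p+5\alpha)$. Also

$$\frac{4\sigma}{2p+5\sigma}-\frac{4\alpha+2\beta}{2p+5\alpha}=\frac{2\beta(2p-5\sigma)}{(2p+5\sigma)(2p+5\alpha)}>0.$$

Theorem 2 with $B=\infty$ now gives the polynomial separation. ∎
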